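# Can Transformers Beat In-context Newton's Method?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve regularized logistic regression in context by emulating Newton's method. We determine how much faster they can be. We consider Transformers whose layers are analytic and treat the examples symmetrically, which allows softmax attention, layer normalization and smooth feed-forward networks of any size. We prove that in dimension $d$ and at width $d^c$, one layer is worth one step of a method of order $\Theta(c)$. In high dimension and with moderate weights, the depth needed for worst-case error $\epsilon$ is therefore $\Theta(\log\log(1/\epsilon)/\log(2c))$. Thus Newton's method is optimal up to a constant factor at every polynomial width, although ridge regression takes only one layer at width $d^2+d$. The lower bound needs no complexity assumption. Its proof also shows that, for each fixed $L$, computing $L+1$ gradient steps exactly with $L$ layers requires width exponential in $d$.

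## 1 Introduction

A common explanation of in-context learning is that the layers of a Transformer run an optimization algorithm on the examples in the prompt. The first constructions implemented gradient descent (Akyürek et al., 2023; von Oswald et al., 2023; Bai et al., 2023). Later ones implemented Newton's iteration for matrix inversion, which solves linear regression with far fewer layers (Giannou et al., 2023; Fu et al., 2023).

Giannou et al. (2024) asked how well Transformers can implement higher-order methods beyond linear regression. They emulated damped Newton's method on the regularized logistic loss. For fixed regularization, their construction takes $O(\log\log(1/\epsilon))$ Newton steps, with $O(\log\log(1/\epsilon))$ layers per step and feed-forward width polynomial in $1/\epsilon$.

A construction gives only one side of the answer. A Transformer need not follow any known algorithm, and in their experiments trained models outperformed Newton's method in the first layers. This leaves the question:

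> *What is the fastest convergence, per layer, that a Transformer can achieve on logistic regression?*

The usual tools do not settle it. Counting polynomial degrees fails once the model contains a softmax or a normalization. Lower bounds for linear regression cannot help at large width, because one layer can collect the sample covariance and a large feed-forward network can invert it. Communication arguments also fail, because attention delivers more numbers to the tokens than the prompt contains.

**Main contributions.** We answer the question for Transformers with analytic layers, with no restriction on the form of the attention kernel or on the size of the feed-forward networks.

**Theorem 1 (Informal).** *At width $W=d^c$, the best worst-case error of a smooth depth-$L$ Transformer on regularized logistic regression behaves like $\exp(-\Theta(c)^L)$. In particular:*

1. *At every polynomial width, $\Omega(\log\log(1/\epsilon))$ layers are necessary.*
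2. *This depth is attained at width $O(d)$, by layers that do not depend on $\epsilon$.*
3. *When $c\to\infty$, the optimal depth is $(1+o(1))\log\log(1/\epsilon)/\log c$.*

The main idea is to run the Transformer on *virtual prompts*, which are lists of moments that no data set has. An accurate smooth Transformer must remain accurate on them. A virtual prompt of order $r$ carries about $d^r$ numbers, but everything that a layer learns about it fits in about $Wd^{r/2}$ numbers. This restores the communication bottleneck that real prompts lack.

## 2 Related work

Bai et al. (2023) implement gradient descent for logistic regression. Zhang and Cao (2026) show that softmax attention performs one step of normalized gradient descent per layer on the exponential loss. These results and those of Giannou et al. (2024) are upper bounds. Gatmiry et al. (2024) prove that linear regression with condition number $\kappa$ needs $\Omega(\log\kappa)$ layers of linear or ReLU attention, in a model without feed-forward networks.

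For softmax Transformers, Sanford et al. (2024) give depth lower bounds under a conjecture on parallel computation. Chen et al. (2024) give unconditional bounds for causal models. They also explain why strong bounds for finite-precision encoders face a barrier from threshold circuit complexity. We avoid that barrier by assuming analyticity and asking for high accuracy. The closest result in this spirit is that of Zweig and Bruna (2022), who use power sums to prove an exponential width lower bound for analytic symmetric networks with one pooling step.

Optimal orders of convergence are a classical subject (Kung and Traub, 1974), and Arjevani et al. (2019) prove a $\log\log(1/\epsilon)$ lower bound for second-order oracles. In those models the algorithm sees only derivatives at chosen points. Our adversary adapts their resisting-oracle idea, with the layered structure of pointer chasing (Nisan and Wigderson, 1993).

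The saving from $d^r$ to $d^{r/2}$ comes from commutative algebra. The same splitting into low and high degrees bounds the cactus rank of a form (Bernardi and Ranestad, 2013) and yields barriers for rank methods (Efremenko et al., 2018). Here we use it to limit attention.

## 3 Preliminaries

**Notation.** The letter $C$ denotes absolute constants. We write $\langle x,w\rangle=\sum_i x_iw_i$, also for complex vectors, and $x^\alpha$ for the monomial with multi-index $\alpha$. A polydisc is an $\ell_\infty$ ball in a complex space.

Let $\sigma(t)=1/(1+e^{-t})$. On the real line, $0<\sigma'\le 1/4$ and $|\sigma''|\le 1/10$. We also use

$$|\sigma^{(k)}(t)|\le k!\quad(t\in\mathbb R),\qquad |\sigma^{(q)}(0)|\ge 2^{-q-1}\quad(q\text{ odd}).\tag{1}$$

The first bound is Cauchy's estimate, since $|\sigma|\le1$ on the strip $|\mathrm{Im}\,t|\le\pi/2$. The second holds because $\sigma(t)=\frac12+\frac12\tanh\frac t2$ and the odd derivatives of $\tanh$ at $0$ are nonzero integers.

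### 3.1 The Transformer architecture

A prompt is a list $(a_i,y_i)_{i=1}^n$ with $a_i\in\mathbb R^d$, $\|a_i\|_2\le1$ and $y_i\in\{-1,1\}$. Token $i$ starts in the state $h_i^0=(a_i,y_i,0,\dots,0)\in\mathbb R^W$, where $W>d$ is the *width*. A readout token $i=0$ starts like the example $(0,1)$. For $\ell=1,\dots,L$, layer $\ell$ computes

$$u_i^\ell=\frac1n\sum_{j=1}^nK_\ell(h_i^{\ell-1},h_j^{\ell-1}),\qquad h_i^\ell=\Phi_\ell(h_i^{\ell-1},u_i^\ell).\tag{2}$$

The maps $K_\ell$ and $\Phi_\ell$ take values in $\mathbb R^W$ and may depend on $n$. The output consists of $d$ designated coordinates of $h_0^L$.

The *null prompt* has every example equal to $(0,1)$. On it, all tokens share the same values $\bar h^\ell$ and $\bar u^\ell$.

**Definition 1.** For $\Lambda\ge1$, a Transformer is *$\Lambda$-smooth* if every coordinate of $K_\ell$ and of $\Phi_\ell$ extends holomorphically, with modulus at most $\Lambda$, to the polydisc of radius $1/\Lambda$ around $(\bar h^{\ell-1},\bar h^{\ell-1})$ and $(\bar h^{\ell-1},\bar u^\ell)$ respectively.

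**Remark 1.** Linear attention has a polynomial kernel. For softmax attention, $K_\ell$ lists $e^{\langle W_Qh,W_Kh'\rangle-\beta}(1,W_Vh')$ over the heads, where $\beta$ is the logit on the null prompt. The map $\Phi_\ell$ divides by the normalizers and applies the rest of the block. With GELU, SiLU, tanh or gated activations, $\Lambda$ is polynomial in the dimensions, the weights, the null activations and the inverse stabilizing constant of LayerNorm.

**Remark 2.** The model also covers $p$ extra tokens with fixed initial states, such as a test point or registers. Every token stores copies of their states. The kernel computes their averages over the examples, and $\Phi_\ell$ computes the terms in which they serve as keys. This multiplies the width by $p+1$. The input format of Giannou et al. (2024), where $d$ examples carry positional encodings, takes this form once those examples are fixed to zero.

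### 3.2 In-context logistic regression

For $\mu>0$, the target is the minimizer $\hat w$ of

$$f(w)=\frac1n\sum_{i=1}^n\log\bigl(1+e^{-y_i\langle a_i,w\rangle}\bigr)+\frac\mu2\|w\|_2^2 .$$

The *error* of a Transformer is the supremum, over prompts of length $n$, of the Euclidean distance from its output to the target. The minimizer is the unique real fixed point of

$$G(w)=w-\frac1\mu\nabla f(w)=\frac1{\mu n}\sum_{i=1}^n\sigma(-y_i\langle a_i,w\rangle)\,y_ia_i .$$

We write $w^{(0)}=0$ and $w^{(t+1)}=G(w^{(t)})$ for gradient descent with step size $1/\mu$.

## 4 Main results on constructions

**Theorem 2.** *Let $0<\mu\le1$, $d\ge3$ and $L_0=C\mu^{-1}\log(2/\mu)$. For every integer $T\ge0$ there exist:*

1. *a Transformer with linear attention, width $Cd$ and $Cd$ sigmoid and product units per layer, with depth at most $L_0+CT$ and error at most $2^{-2^T}$;*
2. *for every integer $c\ge2$, a Transformer with uniform attention and width $d^c$, with depth at most $L_0+T$ and error at most $2^{-c^T}$.*

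*Both are $(W/\mu)^C$-smooth, and their layers do not depend on $n$ or $T$.*

The first construction never inverts a Hessian from scratch. It improves the iterate and an approximate inverse together, as in the method of Ulm (1967). The second takes one classical step of order $c$ per layer. The proofs are in Appendix A.

## 5 Main results on lower bounds

Our main result is that these constructions are optimal.

**Theorem 3.** *Fix $\mu\in(0,1]$ and let $\epsilon\to0$, with $d,n,W,\Lambda$ depending on $\epsilon$. Put $c=\log_dW$. Assume that $W\ge Cd$, $\Lambda\ge(W/\mu)^C$, and*

$$n\ge\log\tfrac1\epsilon,\qquad \log(\Lambda W)\le\bigl(\log\tfrac1\epsilon\bigr)^{o(1)},\qquad c\,\bigl(\log\log\tfrac1\epsilon\bigr)^2=o(\sqrt d).$$

*Then the least depth of a $\Lambda$-smooth Transformer of width $W$ with error at most $\epsilon$ is*

$$\Theta\left(\frac{\log\log(1/\epsilon)}{\log(2c)}\right).$$

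*If $c\to\infty$, it is $(1+o(1))\log\log(1/\epsilon)/\log c$.*

For example, at polynomial width and with $n\ge d$, error $2^{-d}$ takes $\Theta(\log d)$ layers. At higher accuracy and with longer prompts, the required depth grows to a power of $d$. The lower bound comes from the following non-asymptotic statement.

### 5.1 A layer is worth one step of bounded order

**Theorem 4.** *Let $L\ge1$ and $\Lambda\ge\max\{\mu,1/\mu\}$. Let $q\ge3$ be an odd integer with*

$$\left(\frac{d}{24(L+1)^2q}\right)^{q/2}\ge Wd^2,\tag{3}$$

*and let $n\ge8q^{L+1}$. Then every $\Lambda$-smooth Transformer of depth $L$ and width $W$ has error at least*

$$(\Lambda W)^{-CLq^{L+1}}.$$

*The same holds if the target $\hat w$ is replaced by the gradient descent iterate $w^{(L+1)}$.*

**Remark 3.** For $W=d^c$, fixed $c$ and $L$, and large $d$, condition (3) holds for some odd $q\le2c+6$. For $c\ge2$, the optimal order per layer thus lies between $\lfloor c\rfloor$ and $2c+6$.

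**Remark 4.** The proof uses one coordinate of the output, and prompts with labels $+1$ and nonnegative features. It therefore also applies to predicting a single logit and, by continuity, to linearly separable prompts.

*Proof sketch.* The complete proof is in Appendices B and C.

**Step 1: Expand in the moments.** Near the null prompt, the output and the target are power series in the moments $m_\alpha=\frac1n\sum_ia_i^\alpha$.

**Step 2: Pass to virtual prompts.** The moments satisfy no polynomial relation of weighted degree at most $n$. Accuracy on real prompts therefore extends to all small complex values of the moments. We keep only those of orders $1$ and $r=q+1$.

**Step 3: Summarize each layer.** The state of a token now matters only as a polynomial in its example, truncated at degree $r$. Two terms of degree above $r/2$ multiply to zero. It follows that a layer amounts to about $Wd^{r/2}$ quadratic measurements of the moments.

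**Step 4: Hide one more step from each layer.** We build a chain of degree-$q$ maps whose composition appears in $\hat w$. Each new map is invisible to the measurements made so far. After $L$ layers, two virtual prompts have the same output and different targets. ∎

### 5.2 One layer per gradient step is necessary

On the square loss, repeated squaring lets $L$ layers compute exponentially many gradient steps. On the logistic loss, not even one layer can be saved.

**Corollary 5.** *Let $\mu=1$ and $L\ge1$. A Transformer of depth $L+1$ and width $2d+1$ computes $w^{(L+1)}$ exactly. Let $q$ be the largest odd integer at most $d/(96(L+1)^2)$, and suppose that $q\ge3$ and $n\ge8q^{L+1}$. Then, whatever $\Lambda$ is, a $\Lambda$-smooth Transformer of depth $L$ that computes $w^{(L+1)}$ exactly has width greater than $2^q/d^2$.*

*Proof.* One layer with uniform attention applies $G$. If $W\le2^q/d^2$, then (3) holds, because its base is at least $4$. Theorem 4 then gives a positive error. ∎

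## 6 Discussion

For smooth Transformers, width determines the order of the best method that a layer can implement, and that order is $\Theta(\log_dW)$. No choice of attention kernel or feed-forward network improves on a Taylor step by more than a constant factor in the order.

The result has limits. It is a worst-case, high-accuracy bound, and its hard prompts lie near the null prompt. It does not cover causal masks or distinct positional encodings on all examples. It also does not cover ReLU, so it does not apply literally to the network of Giannou et al. (2024). Extending it to these settings, and closing the factor of two in Remark 3, remain open.

## A Constructions of Transformers for logistic regression

We prove Theorem 2. Put $x_i=y_ia_i$ and $D_i=\sigma'(\langle x_i,w\rangle)$. The Hessian is

$$H=\mu I+\frac1n\sum_iD_ix_ix_i^\top .$$

Its eigenvalues lie in $[\mu,5/4]$, and it is $\frac1{10}$-Lipschitz in $w$. Every token holds a copy of $w$.

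Both constructions begin with gradient descent from $0$ with step size $1/2$. Each step contracts the error by $1-\mu/2$, and $\|\hat w\|_2\le1/\mu$. So $C\mu^{-1}\log(2/\mu)$ layers give $\|w-\hat w\|_2\le\mu^5/512$.

### A.1 Newton's method at linear width

Token $i$ also holds a vector $v_i$ that approximates $H^{-1}x_i$. From the current $w$ and $v_1,\dots,v_n$, define

$$r_i=x_i-Hv_i,\qquad X=\frac1\mu\Bigl(I-\frac1n\sum_jD_jv_jx_j^\top\Bigr).$$

Multiplying out gives

$$I-HX=-\frac1{\mu n}\sum_jD_jr_jx_j^\top,\qquad\text{so}\qquad\|I-HX\|_2\le\frac{\max_j\|r_j\|_2}{4\mu}.\tag{4}$$

Let $\delta=\max\{\|\nabla f(w)\|_2,\max_i\|r_i\|_2\}$. Starting from $v_i=0$, the update $v_i\leftarrow v_i+r_i/2$ multiplies $r_i$ by $I-H/2$. Hence $C\mu^{-1}\log(2/\mu)$ further layers give $\delta\le\mu^5/2$. We then repeat two steps.

**Step 1: Update the iterate.** Set $w\leftarrow w-X\nabla f(w)$. Before the update, $\|X\|_2\le2/\mu$ and $\|v_i\|_2\le2/\mu$. After it, (4) and the Lipschitz bound give

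$$\|\nabla f(w)\|_2\le\frac{\delta^2}{4\mu}+\frac1{20}\Bigl(\frac{2\delta}\mu\Bigr)^2\le\frac{\delta^2}{\mu^2},\qquad\|r_i\|_2\le\delta+\frac1{10}\cdot\frac{2\delta}\mu\cdot\frac2\mu\le\frac{2\delta}{\mu^2}.$$

**Step 2: Update the inverse.** With $X$ and $r_i$ evaluated at the new $w$, set $v_i\leftarrow v_i+Xr_i$. This multiplies $r_i$ by $I-HX$, so (4) gives $\|r_i\|_2\le\delta^2/\mu^5$.

After each repetition, $\delta/\mu^5$ is at most the square of its previous value. After $T$ repetitions, $\|w-\hat w\|_2\le\delta/\mu\le2^{-2^T}$.

Applying $H$ or $X$ to one vector per token takes one linear attention head. An average also takes one head, using a constant coordinate. All other operations are tokenwise linear maps, sigmoids, inner products and scalar multiples. So a repetition takes $C$ layers of size $Cd$. All states are bounded by $(2/\mu)^C$, which gives the smoothness bound. ∎

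### A.2 One step of order $c$ per layer

Let $\varphi(t)=\log(1+e^{-t})$. Uniform attention computes the symmetric tensors

$$S_k=\frac1n\sum_j\frac{\varphi^{(k)}(\langle x_j,w\rangle)}{(k-1)!}\,x_j^{\otimes k},\qquad1\le k\le c .$$

Together they have $\binom{d+c}c-1\le d^c$ distinct entries. Each has Frobenius norm at most $1$, by (1). They determine $\nabla f(w)=\mu w+S_1$ and $H=\mu I+S_2$. The feed-forward map adds to $w$ the fixed point of

$$\Gamma(\Delta)=-H^{-1}\Bigl(\nabla f(w)+\sum_{k=3}^cS_k[\Delta,\dots,\Delta,\cdot\,]\Bigr)$$

in the ball $\|\Delta\|_2\le R=\mu/32$.

Suppose that $\delta=\|w-\hat w\|_2\le\mu^2/512$. Even after complex perturbations of size $(\mu/W)^C$ in the arguments, we have $\|H^{-1}\|_2\le2/\mu$, $\|S_k\|_F\le2$ and $\|\mu w+S_1\|_2\le\mu^2/128$. Then $\|\Gamma(0)\|_2\le R/2$, and the Lipschitz constant of $\Gamma$ on the ball is at most

$$\frac4\mu\sum_{k\ge3}(k-1)R^{k-2}\le\frac12 .$$

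So the fixed point exists and is holomorphic in the arguments. Since $\sigma$ is bounded on a strip, the kernel also satisfies the smoothness bound.

By Taylor's theorem and (1), $\Gamma$ moves the point $\hat w-w$ by at most $\delta^c/\mu$. The new error $\delta'$ therefore satisfies $\delta'\le2\delta^c/\mu$, and so $2\delta'/\mu\le(2\delta/\mu)^c$. After $T$ layers, the error is at most $2^{-c^T}$. ∎

## B From real prompts to virtual prompts

We work under the hypotheses of Theorem 4 and set

$$r=q+1,\qquad N=8q^{L+1},\qquad B=4W\Lambda^2,\qquad\eta=\min\Bigl\{B^{-2L},\frac1{128N^5d}\Bigr\},\qquad\rho=\eta^{3r}.$$

Condition (3) forces $d>96q$. Since $W>d$ and $\Lambda\ge1/\mu$,

$$\eta\le\min\Bigl\{d^{-2L},\frac\mu{4d},\frac1{2\Lambda}\Bigr\},\qquad\log\frac1\eta\le CL\log(\Lambda W).\tag{5}$$

Call a real prompt *small* if all its labels are $+1$ and all $a_i\in[0,\eta]^d$.

### B.1 Expansion in the moments

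Consider complex power series in the variables $x_1,\dots,x_d$, $x'_1,\dots,x'_d$ and $m_\alpha$ for $\alpha\ne0$. Give $x_i$ and $x_i'$ weight $1$, and give $m_\alpha$ weight $|\alpha|$. Define $\|F\|$ as the sum, over monomials, of the modulus of the coefficient times $\eta^{\text{weight}}$. The series of finite norm form a Banach algebra.

Let $\mathsf E$ be the linear map that replaces the factor $x'^\alpha$ of each monomial by $m_\alpha$, with $m_0=1$. It preserves weights and does not increase norms.

**Lemma 6.** *Each coordinate of the output, of $w^{(t)}$ and of $\hat w$ is given on small prompts by a series in the moments $m_\alpha=\frac1n\sum_ia_i^\alpha$. The nonconstant part of each series has norm at most $1$.*

*Proof.* Let $\Psi$ be a coordinate of $K_\ell$ or $\Phi_\ell$, and let $z$ be the center of its polydisc. By Cauchy's estimate, its Taylor coefficients of degree $k$ have modulus at most $\Lambda^{k+1}$. If the $2W$ coordinates of $F$ have norm at most $t\le1/B$, then $\Psi(z+F)$ converges and

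$$\|\Psi(z+F)-\Psi(z)\|\le\Lambda\bigl((1-\Lambda t)^{-2W}-1\bigr)\le Bt .$$

We may therefore define $h^0(x)=(x,1,0,\dots,0)$ and

$$u^\ell(x)=\mathsf E\,K_\ell\bigl(h^{\ell-1}(x),h^{\ell-1}(x')\bigr),\qquad h^\ell(x)=\Phi_\ell\bigl(h^{\ell-1}(x),u^\ell(x)\bigr).\tag{6}$$

By induction, the coordinates of $u^\ell-\bar u^\ell$ and $h^\ell-\bar h^\ell$ have norm at most $B^{2\ell-1}\eta$ and $B^{2\ell}\eta$ respectively. Substituting the moments of a small prompt turns $\mathsf E$ into the average over the examples, so (6) becomes (2). The output series is read from $h^L(0)$.

For the targets, put $G(w)=\mu^{-1}\mathsf E[\sigma(-\langle x',w\rangle)x']$, where $w$ is a vector of series in the moments. If its coordinates have norm at most $1$, then $\|\langle x',w\rangle\|\le d\eta\le1/2$. By (1) and (5), the coordinates of $G(w)$ then have norm at most $2\eta/\mu\le1$. On this set, $G$ has Lipschitz constant at most $4d\eta^2/\mu\le1/2$.

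So the iterates $w^{(t)}$ converge to a series. On a small prompt its value is a real fixed point of $G$, and hence equals $\hat w$. ∎

### B.2 Accuracy extends to arbitrary moments

**Lemma 7.** *Let $F$ be a series in the moments with $\|F\|\le3$. Suppose that $|F|\le\epsilon\le1$ on all small prompts. Then, for all complex values with $|m_\alpha|\le\eta^{2|\alpha|}$,*

$$|F(m)|\le2\sqrt{3\epsilon}+3\eta^{N+1}.$$

*Proof.* Let $F_k$ be the part of weight $k$. Scaling a small prompt by $t\in[0,1]$ multiplies $F_k$ by $t^k$. By Lemma 11, $|F_k|\le16^k\sqrt{3\epsilon}$ on small prompts.

Fix $1\le k\le N$, and recall that $N\le n$. Given $z_1,\dots,z_k\in[0,1]^d$, form the prompt that repeats each $\eta z_i$ exactly $\lfloor n/k\rfloor$ times and is padded with zeros. Its moments satisfy

$$p_\alpha:=\sum_{i=1}^kz_i^\alpha=\gamma\,\eta^{-|\alpha|}m_\alpha,\qquad\gamma=\frac n{\lfloor n/k\rfloor}\le2k .$$

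This substitution turns $F_k$ into a homogeneous polynomial $\tilde F_k$ of degree $k$ that is symmetric in $z_1,\dots,z_k$. By Markov's inequality, each partial derivative increases the supremum on the unit cube by a factor of at most $2k^2$. So the coefficients of $\tilde F_k$ have modulus at most $(32k^2)^k\sqrt{3\epsilon}$.

The polynomial $\tilde F_k$ is a combination, with these coefficients, of at most $(kd)^k$ orbit sums of monomials. Up to division by a positive integer, an orbit sum has the form

$$\sum_{i_1,\dots,i_l\text{ distinct}}z_{i_1}^{\alpha_1}\cdots z_{i_l}^{\alpha_l}=\sum_{\pi\in S_l}\operatorname{sgn}(\pi)\prod_{\text{cycles }O\text{ of }\pi}p_{\sum_{t\in O}\alpha_t},$$

where $l\le k$ and every $\alpha_t\ne0$. The right side is a polynomial of weight $k$ in the moments, with norm at most $k!(2k)^k\le(2k^2)^k$.

This identity shows that the substitution maps the weight-$k$ polynomials onto the symmetric homogeneous polynomials of degree $k$. Both spaces have bases indexed by the multisets of nonzero multi-indices of total degree $k$. The substitution is therefore a bijection, and the preimage just constructed is $F_k$ itself. Hence

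$$\|F_k\|\le(64k^5d)^k\sqrt{3\epsilon}.$$

At the given values, $|F_k(m)|\le\eta^k\|F_k\|$. This is at most $2^{-k}\sqrt{3\epsilon}$ for $1\le k\le N$, and the same bound holds for $k=0$. The terms with $k>N$ contribute at most $3\eta^{N+1}$. ∎

### B.3 Virtual prompts

Let $\mathcal P$ be the space of complex polynomials $P(w)=\sum_\alpha P_\alpha w^\alpha$ spanned by the squarefree monomials of degrees $1$ and $r$. A *virtual prompt* is a $P\in\mathcal P$ whose coefficients have modulus at most $\rho$.

Put $\kappa_k=(-1)^{k-1}\sigma^{(k-1)}(0)$. We assign to $P$ the moments

$$m_\alpha=\mu P_\alpha/\kappa_{|\alpha|}\quad\text{if }|\alpha|\in\{1,r\},\qquad m_\alpha=0\quad\text{for all other }\alpha\ne0 .$$

By (1) and (5), the nonzero moments have modulus at most $\Lambda2^r\rho\le\eta^{2r}$. So Lemma 7 applies to them. We define the output and the targets on $P$ by evaluating the series of Lemma 6.

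Expanding $\sigma$ gives

$$G(w)=\frac1\mu\nabla\sum_{\alpha\ne0}\kappa_{|\alpha|}m_\alpha\frac{w^\alpha}{\alpha!}=\nabla P(w).$$

By the estimates in Lemma 6, $\nabla P$ is a contraction of the closed unit polydisc. Its iterates from $0$ are the $w^{(t)}$, and its fixed point is $\hat w$.

## C Lower bound for logistic regression

### C.1 A layer makes few quadratic measurements

The moments of a virtual prompt vanish above order $r$. After substituting them, we can therefore run (6) in the algebra $A$ of polynomials in $x$ truncated at degree $r$, evaluating kernels in $A\otimes A$. A holomorphic map acts on these algebras through its Taylor expansion at the constant term. We also write $\mathsf E$ for the functional $x^\alpha\mapsto m_\alpha$ on $A$.

Split $g\in A$ as $g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the terms of degree at most $r/2$. The high elements form an ideal, and the product of any two of them is zero.

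The *summary* of $g$ consists of the coefficients of $g^{\rm lo}$ and the numbers $\mathsf E[x^\alpha g^{\rm hi}]$ for $|\alpha|\le r/2$. Since $x^\alpha g^{\rm hi}=0$ for larger $|\alpha|$, the summary determines the whole functional $\phi\mapsto\mathsf E[\phi g^{\rm hi}]$ on $A$.

Let $Z_\ell(P)\in\mathbb C^M$ list the summaries of the coordinates of $u^\ell$, where

$$M=2W\binom{d+r/2}{r/2}.$$

**Lemma 8.** *The output on a virtual prompt is determined by $Z_1,\dots,Z_L$. Moreover, $Z_\ell(P)=Q_\ell(P)$, where $Q_\ell:\mathcal P\to\mathbb C^M$ is a polynomial map of degree at most $2$ whose coefficients depend only on $Z_1(P),\dots,Z_{\ell-1}(P)$.*

*Proof.* Composing the maps $\Phi_1,\dots,\Phi_\ell$ expresses $h^\ell$ as a holomorphic function of $(x,u^1,\dots,u^\ell)$. This function does not depend on $P$. The output is thus determined by the constant terms of $u^1,\dots,u^L$, which proves the first claim.

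For the second, let $U=(x,u^1,\dots,u^{\ell-1})$ and regard its summaries as known. Then $u^\ell=\mathsf E\,\tilde K(U(x),U(x'))$ for a fixed holomorphic map $\tilde K$. Expand $\tilde K$ around $(U^{\rm lo}(x),U^{\rm lo}(x'))$. Terms with two high factors in the same variable vanish, so

$$\tilde K=k_{00}+\sum_ak_{a0}U_a^{\rm hi}(x)+\sum_bk_{0b}U_b^{\rm hi}(x')+\sum_{a,b}k_{ab}U_a^{\rm hi}(x)U_b^{\rm hi}(x').$$

Here $a,b\ge1$ index the coordinates of $U$. All the coefficients $k_{\cdot\cdot}(x,x')$ are determined by $U^{\rm lo}$, and so are known. Applying $\mathsf E$ in the variable $x'$ gives

$$u^\ell=g_0+\sum_{a\ge1}g_aU_a^{\rm hi},\qquad g_a=\mathsf E[k_{a0}]+\sum_{b\ge1}\mathsf E\bigl[k_{ab}U_b^{\rm hi}(x')\bigr]\quad(a\ge0).$$

The first term of $g_a$ is a known affine function of $P$. The second is known from the summaries. Hence $(u^\ell)^{\rm lo}=g_0^{\rm lo}$ is affine in $P$. Finally,

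$$\mathsf E\bigl[x^\alpha(u^\ell)^{\rm hi}\bigr]=\mathsf E\bigl[x^\alpha g_0^{\rm hi}\bigr]+\sum_{a\ge1}\mathsf E\bigl[x^\alpha g_aU_a^{\rm hi}\bigr].$$

The first term has degree at most $2$ in $P$. Each remaining term is a known linear functional of $g_a$, and so is affine in $P$. ∎

### C.2 Two prompts with the same output

Let $\nu=\lfloor d/((L+1)q)\rfloor$ and $b=q\nu$. Choose disjoint blocks $w_0,\dots,w_L$ of $b$ coordinates each, and split every block into $q$ groups of size $\nu$. A *form* on a block is a polynomial that is linear in each of its groups. It has $\nu^q$ coefficients, and it is *normalized* if their moduli sum to $1$.

Since $d>96q$,

$$\binom{d+r/2}{r/2}\le\Bigl(\frac{e(2d+r)}r\Bigr)^{r/2}\le\sqrt{2d}\,\Bigl(\frac{6d}q\Bigr)^{q/2}.$$

Together with (3), this gives

$$3dM<Wd^2\Bigl(\frac{6d}q\Bigr)^{q/2}\le\Bigl(\frac d{2(L+1)q}\Bigr)^q\le\nu^q .\tag{7}$$

Define scales by $s_{-1}=1$ and $s_j=\theta s_{j-1}^q$, where $\theta=\rho d^{-2q-1}$. By (5), $\theta\ge\eta^{4r}$. Since $r\le4q/3$ and $1+q+\dots+q^L\le3q^L/2$,

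$$s_L=\theta^{1+q+\dots+q^L}\ge\eta^N.\tag{8}$$

**Lemma 9.** *For $0\le j\le L$ and $1\le i\le b$, there are numbers $z_{j,i}$ with $|z_{j,i}|\le\rho/d$, normalized forms $\delta_{j,i}$ on block $j-1$ (with $\delta_{0,i}=1$), and vectors $v_j\in\mathbb C^b$, such that*

$$v_{j,i}=z_{j,i}\,\delta_{j,i}(v_{j-1}),\qquad|v_{j,i}|=s_j .$$

*Moreover, if*

$$P_t(w)=\sum_{j<t}\sum_{i=1}^bz_{j,i}\,w_{j,i}\,\delta_{j,i}(w_{j-1}),$$

*then the virtual prompts $P_L$ and $P_{L+1}$ have the same output.*

*Proof.* We proceed in stages $j=0,\dots,L$. At the start of stage $j$, we have chosen $P_j$, the vectors $v_0,\dots,v_{j-1}$ and the forms $\delta_{j,i}$. Consider the affine family

$$P_j[z]=P_j+\sum_iz_i\,w_{j,i}\,\delta_{j,i}(w_{j-1}),\qquad z\in\mathbb C^b .$$

Distinct summands share no monomial, so $P_j[z]$ is a virtual prompt whenever $\|z\|_\infty\le\rho/d$. We maintain two properties, both trivial for $j=0$.

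- **(a)** The summaries $Z_1,\dots,Z_j$ of $P_j[z]$ are the same for all $\|z\|_\infty\le\rho/d$.
- **(b)** For every $i$, $|\delta_{j,i}(v_{j-1})|\ge d^{-2q}s_{j-1}^q$.

Let $j<L$. By (a) and Lemma 8, the maps $Q_1,\dots,Q_{j+1}$ are fixed. They have at most $LM$ scalar coordinates in total.

**Step 1: Choose invisible directions.** We choose $\Delta_i=w_{j+1,i}\,\delta_{j+1,i}(w_j)$ for $i=1,\dots,b$ in turn. For each scalar coordinate $Q$, we require

$$Q(P+t\Delta_i)=Q(P)$$

for all $t\in\mathbb C$ and all $P$ in the affine space $\{P_j[z]:z\in\mathbb C^b\}+\operatorname{span}(\Delta_1,\dots,\Delta_{i-1})$. This space has dimension at most $2b-1$.

The difference of the two sides is $t\,DQ(P)[\Delta_i]+t^2Q^{(2)}(\Delta_i)$, where $DQ(P)$ is affine in $P$ and $Q^{(2)}$ is the quadratic part of $Q$. So each $Q$ imposes at most $2b$ linear equations and one quadratic equation on $\delta_{j+1,i}$, all homogeneous.

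There are at most $LM(2b+1)\le3dM$ equations. By (7), this is less than the number of unknowns. Over $\mathbb C$, such a homogeneous system has a nonzero solution, which we normalize.

**Step 2: Choose the next point.** Lemma 12 gives $\omega\in\mathbb C^b$ with entries of modulus $1$ such that $|\delta_{j+1,i}(\omega)|\ge(\nu b)^{-q}\ge d^{-2q}$ for all $i$. Set

$$v_j=s_j\omega,\qquad z_{j,i}=\frac{v_{j,i}}{\delta_{j,i}(v_{j-1})},\qquad P_{j+1}=P_j[z_j].\tag{9}$$

By (b), $|z_{j,i}|\le\theta d^{2q}=\rho/d$. Property (b) for $j+1$ follows from the homogeneity of the forms.

By Step 1, $Q_\ell(P_{j+1}[z])=Q_\ell(P_{j+1})$ for all $z$ and all $\ell\le j+1$. Induction on $\ell$, using Lemma 8, shows that every virtual prompt $P_{j+1}[z]$ has the same first $j+1$ summaries as $P_{j+1}$. This is (a) for $j+1$.

At stage $L$, apply (9) with $\omega=(1,\dots,1)$. By (a), the prompts $P_L=P_L[0]$ and $P_{L+1}=P_L[z_L]$ have the same $L$ summaries. They therefore have the same output. ∎

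### C.3 The two prompts have different targets

**Lemma 10.** *On $P_L$, block $L$ of both $\hat w$ and $w^{(L+1)}$ is zero. On $P_{L+1}$, every coordinate in block $L$ of either vector has modulus at least $s_L/2$.*

*Proof.* The first claim holds because $P_L$ does not involve $w_L$.

Block $j$ of $\nabla P_{L+1}(w)$ equals $T_j(w_{j-1})+R_j(w)$, where

$$T_j(v)=\bigl(z_{j,i}\,\delta_{j,i}(v)\bigr)_i,\qquad R_j(w)=\sum_iz_{j+1,i}\,w_{j+1,i}\,\nabla\delta_{j+1,i}(w_j),$$

and $R_L=0$. Note that $T_0$ is constant and that $T_j(v_{j-1})=v_j$. By induction on $t\le L$, block $t$ of $w^{(t+1)}$ is $v_t$ and all later blocks are zero. This proves the claim for $w^{(L+1)}$.

For the fixed point, put $e_j=\rho d^{2rj}$. By (5), $e_j\le\eta^{2r}\le1/d<1/q$ for $j\le L$. Let $\mathcal B$ be the set of $w$ that vanish outside the blocks and satisfy $\|w_j-v_j\|_\infty\le e_js_j$ for every $j$. It is a closed subset of the unit polydisc. For $w\in\mathcal B$ and $j\ge1$,

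$$\|T_j(w_{j-1})-v_j\|_\infty\le\frac\rho d\,s_{j-1}^q\bigl((1+e_{j-1})^q-1\bigr)\le2qd^{2q}e_{j-1}s_j .$$

For $j<L$, we also have $\|R_j(w)\|_\infty\le2\rho s_{j+1}\le\rho s_j$.

Since $e_0=\rho$ and $2qd^{2q}e_{j-1}+\rho\le e_j$, the contraction $\nabla P_{L+1}$ maps $\mathcal B$ into itself. Its fixed point therefore lies in $\mathcal B$, and the claim follows from $e_L\le1/2$. ∎

### C.4 Main result

*Proof of Theorem 4.* Let $\epsilon$ be the error for either target. We may assume that $\epsilon\le1$. Pick a coordinate in block $L$, and let $F$ be the output series minus the target series in that coordinate. Its constant term is the signed error on the null prompt. So $\|F\|\le3$ by Lemma 6, and $|F|\le\epsilon$ on small prompts.

By Lemmas 9 and 10 and by (8), the values of $F$ at $P_L$ and $P_{L+1}$ differ by at least $\eta^N/2$. Lemma 7 bounds both values, so

$$\frac{\eta^N}2\le4\sqrt{3\epsilon}+6\eta^{N+1}.$$

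As $\eta\le1/24$, this gives $\epsilon\ge\eta^{2N}/768\ge\eta^{3N}$. The theorem now follows from (5). ∎

*Proof of Theorem 3.* Put $\lambda=\log\log(1/\epsilon)$. The hypotheses give $\log\log(\Lambda W)=o(\lambda)$, and hence $\log(2c)=o(\lambda)$. Additive constants in the depth are therefore negligible.

Theorem 2 gives depth $O(\lambda)$ in all cases, and depth $(1+o(1))\lambda/\log\lfloor c\rfloor$ when $c\ge2$.

For the lower bound, suppose that depth $L$ achieves error $\epsilon$. A model of depth zero has constant output, so $L\ge1$ for small $\epsilon$. We may assume that $L\le\lambda$, since otherwise there is nothing to prove.

Let $q$ be the least odd integer with $q\ge4c+8$. Eventually $24(L+1)^2q\le\sqrt d$. The left side of (3) is then at least $d^{q/4}\ge Wd^2$.

If $n<8q^{L+1}$, then $\log(1/\epsilon)<8q^{L+1}$. Otherwise Theorem 4 applies. In both cases,

$$\log(1/\epsilon)\le CLq^{L+1}\log(\Lambda W).$$

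Taking logarithms and using $q<4c+10$ gives

$$L\ge(1-o(1))\frac\lambda{\log(4c+10)}.$$

Together with the upper bounds, this proves both claims. ∎

## D Auxiliary results

**Lemma 11.** *Let $\phi(t)=\sum_k\phi_kt^k$ satisfy $\sum_k|\phi_k|\le3$ and $|\phi|\le\epsilon$ on $[0,1]$. Then $|\phi_k|\le16^k\sqrt{3\epsilon}$ for every $k$.*

*Proof.* The map $t(\xi)=(\xi+1)^2/(8\xi)$ sends the unit circle onto $[0,1/2]$. It sends the annulus $1\le|\xi|\le4$ into the open unit disc. By Hadamard's three-circles theorem, $|\phi(t(\xi))|\le\sqrt{3\epsilon}$ on $|\xi|=2$.

The image of this circle is an ellipse around the origin on which $|t|\ge1/16$. By the maximum principle, the same bound holds on the disc $|t|\le1/16$. Cauchy's estimate finishes the proof. ∎

**Lemma 12.** *For any $b$ normalized forms on a block, there is a point with entries of modulus $1$ at which all of them have modulus at least $(\nu b)^{-q}$.*

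*Proof.* Each form has a coefficient of modulus at least $\nu^{-q}$. Substitute independent uniform points of the unit circle for the variables of one group.

A disc of radius $1/b$ covers at most a fraction $1/(2b)$ of the unit circle. Fix a form, and condition on all variables of the group except the one that multiplies its largest coefficient. Then, except with probability $1/(2b)$, the substitution reduces the largest modulus of a coefficient by a factor of at most $b$.

By a union bound, some substitution does this for all $b$ forms at once. Repeating the argument for each of the $q$ groups gives the claim. ∎
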